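\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\pP{{\mathbb P}}
\def\eE{{\mathbb E}}
\def\rR{{\mathbb R}}

\title{On a Short Proof of the Distribution Learning Bound for a Location-Unaware Mobile Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobile sensor can monitor noise or pollution along a path without recording where its readings were taken. Pai showed that the distribution of a Lipschitz field at a given location can still be learned, with error $\mathcal{O}(1/\sqrt n)$ at spatial sampling rate $n$. That proof imports a mean squared bound on the sampling locations and follows it with a truncation argument. We give a self-contained proof consisting of one variance calculation and one integral. It uses no estimate of the number of samples and no truncation, and it yields a slightly stronger bound with explicit constants. We also state the assumption on the joint law of field and locations that the original argument leaves implicit, and show that some such assumption is necessary.
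\end{abstract}

\section{Introduction}

A moving sensor is cheaper if it carries no positioning hardware, but its readings then come with an order and no locations. Suppose that it takes $M$ readings of a random field along the path $[0,1]$, at unknown locations $S_1<\dots<S_M$. A natural substitute for the field value $X(s)$ at location $s$ is the reading $\hat X(s)$ with index $K=\lfloor (M-1)s\rfloor+1$. Repeated trials reveal the cumulative distribution function (CDF) of $\hat X(s)$. The question is how far this is from the CDF of $X(s)$.

Let the field be $\alpha$-Lipschitz, and let $X(s)$ have a density bounded by $L$. Let the locations form a renewal process whose intervals have mean $1/n$ and are at most $\lambda/n$. The main theorem of Pai \cite[Theorem 1]{Pai} states that, for a constant $C$ and all $x\in\rR$, $s\in[0,1]$ and $\varepsilon>0$,
\begin{equation}\label{eq:pai}
|F_{X(s)}(x)-F_{\hat X(s)}(x)|\le \frac{A^2}{\varepsilon^2}+2LA,
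\qquad A=\alpha\frac{\lambda}{n}\sqrt{(n+\lambda-1)s(1-s)+C}.
\end{equation}
This note contains the following results.
\begin{enumerate}
\item We prove \eqref{eq:pai} from first principles, with $C=6$. The term $A^2/\varepsilon^2$ disappears, and $n+\lambda-1$ improves to $n/\lambda$. The whole argument is the proofs of Proposition~\ref{prop:location} and Theorem~\ref{thm:main}.
\item The bound for finitely many trials \cite[Theorem 2]{Pai} follows with the same improvements.
\item An example shows that \eqref{eq:pai} can fail if the field depends arbitrarily on the sampling locations. We take the two to be independent. Remark~\ref{rem:source} gives the proof under the condition used implicitly in \cite{Pai}.
\end{enumerate}

\textit{Prior art}: Unnikrishnan and Vetterli \cite{UV} analyzed field sampling by mobile sensors, and Kumar \cite{Kumar} introduced the renewal model for unknown locations. Distribution learning in this model is due to Pai and Kumar \cite{PK}, whose results we quote in the form given in \cite{Pai}. They proved that $\eE[(S_K-s)^2]\le A^2/\alpha^2$, deduced a Chebyshev bound on $|\hat X(s)-X(s)|$, and obtained a CDF error of $\mathcal{O}(n^{-1/3})$.

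The only earlier proof of \eqref{eq:pai} that we know is the one in \cite{Pai}. It takes those two bounds of \cite{PK} as inputs and splits the error at a level $\varepsilon$. A further lemma then treats the truncated error using the density bound and the inequalities of Markov and Jensen. The quantity $n+\lambda-1$ in \eqref{eq:pai} is the bound on $\eE[M]$ given by Wald's identity \cite{Kumar}.

Our ingredients are standard. The intervals are exchangeable given $M$, a fact already used by Kumar \cite{Kumar} to control location errors (see also \cite[Lemma 4.1]{HJW}). Computing the variance of a random subset sum from inclusion indicators goes back to Cornfield \cite{Cornfield}. The simplification comes from fixing the interval lengths and averaging only over their order. The lengths add up to at most $1$, so their squares add up to at most $\lambda/n$, however many of them there are. The location bound is therefore the same for every value of $M$. It survives conditioning on $X(s)$, and Chebyshev's inequality can then be integrated against the density.

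\section{Field Properties}

The field $X(s,t)$ is a random function of location $s\in[0,1]$ and time $t\in\rR$, with
\[
|X(s,t)-X(s',t)|\le\alpha|s-s'|\qquad\text{for all } s,s',t,
\]
where $\alpha>0$ is fixed. Stationarity is not assumed. The field is also bounded in \cite{Pai}, but we do not need this.

\section{Mobile Sensing Model}

The inter-sample intervals $\theta_1,\theta_2,\ldots$ are independent and identically distributed (i.i.d.), with
\[
0<\theta_i\le h:=\frac{\lambda}{n},\qquad \lambda>1.
\]
The model also has $\eE[\theta_i]=1/n$, which our proofs do not use. Reading $j$ is taken at location $S_j=\theta_1+\dots+\theta_j$ and at a prescribed time $t_j$. This covers both settings of \cite{Pai}, namely equally spaced times and a frozen time $t_j=t_0$. The number of readings $M$ is defined by $S_M\le1<S_{M+1}$. The estimator needs at least one reading, so $M\ge1$ is understood; this is automatic if $n\ge\lambda$.

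The field is independent of the sequence $(\theta_i)$. This assumption is discussed in Remark~\ref{rem:source} and Section~\ref{sec:example}.

\section{Distribution Learning of the Field}

Fix $s\in[0,1]$. Following \cite{Pai}, define
\[
K=\lfloor(M-1)s\rfloor+1,\qquad \hat X(s)=X(S_K,t_K),\qquad X(s)=X(s,t_K).
\]
Write $F_{\hat X(s)}$ and $F_{X(s)}$ for the two CDFs, and put
\[
\sigma=\sqrt{h\,s(1-s)+6h^2}.
\]
We first bound the location error.

\begin{prop}\label{prop:location}
Almost surely, $\eE[(S_K-s)^2\mid M]\le\sigma^2$.
\end{prop}

\begin{proof}
Condition on $M=m$, which fixes $K\in\{1,\dots,m\}$. This event is $\{S_m\le1<S_m+\theta_{m+1}\}$, and it is symmetric in $\theta_1,\dots,\theta_m$. Hence $S_K$ has the same conditional law as
\[
T=\sum_{i\in J}\theta_i,
\]
where $J$ is an independent, uniformly chosen $K$-element subset of $\{1,\dots,m\}$.

Fix the intervals and average over $J$ alone. Each index lies in $J$ with probability $p=K/m$, so $T$ has mean $\mu=pS_m\le p$. Two distinct indices both lie in $J$ with probability $p\frac{K-1}{m-1}\le p^2$, so the inclusion indicators have nonpositive covariances. Using $\theta_i^2\le h\theta_i$, we get
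\[
\operatorname{Var}_J(T)\le p(1-p)\sum_{i=1}^m\theta_i^2\le h\mu(1-p)\le h\mu(1-\mu).
\]
Since $|K-ms|\le1$, $S_m/m\le h$ and $0\le1-S_m\le h$, we also have
\[
|\mu-s|=\Big|(K-ms)\frac{S_m}{m}-s(1-S_m)\Big|\le2h.
\]
The function $u(1-u)$ is $1$-Lipschitz on $[0,1]$, so
\[
\eE_J[(T-s)^2]=\operatorname{Var}_J(T)+(\mu-s)^2\le h\big(s(1-s)+2h\big)+4h^2=\sigma^2 .
\]
Averaging over the intervals completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $X(s)$ has a density bounded by $L$. Then for every $x\in\rR$,
\begin{equation}\label{eq:main}
|F_{X(s)}(x)-F_{\hat X(s)}(x)|\le 2L\alpha\sigma
=2L\alpha\frac{\lambda}{n}\sqrt{\frac{n}{\lambda}\,s(1-s)+6}.
\end{equation}
In particular, \eqref{eq:pai} holds with $C=6$ for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Write $Y=X(s)$, $\hat Y=\hat X(s)$ and $a=\alpha\sigma$. By independence, Proposition~\ref{prop:location} remains true if we condition on the field as well as on $M$. These two determine $Y$, and $|\hat Y-Y|\le\alpha|S_K-s|$. Therefore
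\[
\eE[(\hat Y-Y)^2\mid Y]\le a^2 .
\]
Now
\[
F_{\hat X(s)}(x)-F_{X(s)}(x)=\pP(\hat Y\le x<Y)-\pP(Y\le x<\hat Y).
\]
Condition on $Y=x+u$ in the first term and on $Y=x-u$ in the second, where $u>0$. In either case the event requires $|\hat Y-Y|\ge u$. By Chebyshev's inequality, this has conditional probability at most $\min(1,a^2/u^2)$. Each of the two probabilities thus lies between $0$ and
\[
L\int_0^\infty\min\Big(1,\frac{a^2}{u^2}\Big)\,du=2La,
\]
which proves \eqref{eq:main}. Finally, $n/\lambda\le n+\lambda-1$ gives $a\le A$ when $C=6$.
\end{proof}

Since $\sigma^2\le h/4+6h^2$, the error is $\mathcal{O}(1/\sqrt n)$ uniformly along the path whenever the same $L$ works at every location.

\begin{remark}\label{rem:source}
Independence is not listed among the hypotheses of \cite{Pai}. Instead, the first inequality on conditional probabilities in its appendix, taken with $\varepsilon\ge\alpha$, uses the following property of $Z=\alpha|S_K-s|$: given $Z=z$, the value $Y=X(s)$ lies in each interval $(y,y+z]$ with probability at most $Lz$.

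If this property is assumed in place of independence, \eqref{eq:main} is immediate from Proposition~\ref{prop:location}. The two events in the proof above force $Y\in(x,x+Z]$ and $Y\in(x-Z,x]$ respectively, so
\[
|F_{X(s)}(x)-F_{\hat X(s)}(x)|\le L\,\eE[Z]\le L\alpha\sqrt{\eE[(S_K-s)^2]}\le L\alpha\sigma .
\]
Stopping before the last inequality also gives \eqref{eq:pai} for any other constant $C$ with $\eE[(S_K-s)^2]\le A^2/\alpha^2$, which is how $C$ is introduced in \cite{Pai}. For a frozen time, the property follows from independence. For a nonstationary field it is not automatic, because $t_K$ depends on $M$. Theorem~\ref{thm:main} covers that case too.
\end{remark}

We turn to a finite number $N$ of i.i.d.\ trials. Let $\hat X_i(s)$ be the estimate from trial $i$, and let
\[
F_{\hat X(s),N}(x)=\frac1N\sum_{i=1}^N\mathbb{I}\big(\hat X_i(s)\le x\big)
\]
be the empirical CDF. The next step is the same as in \cite{Pai}.

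\begin{theorem}\label{thm:finite}
Under the hypotheses of Theorem~\ref{thm:main}, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{x\in\rR}|F_{\hat X(s),N}(x)-F_{X(s)}(x)|\le2L\alpha\sigma+\sqrt{\frac{\log(2/\delta)}{2N}} .
\]
\end{theorem}

\begin{proof}
Let $G_N$ be the empirical CDF of $N$ i.i.d.\ real random variables with CDF $G$. The Dvoretzky--Kiefer--Wolfowitz inequality, with Massart's constant \cite{Massart}, states that
\[
\pP\Big(\sup_x|G_N(x)-G(x)|>u\Big)\le2e^{-2Nu^2}\qquad\text{for all } u>0 .
\]
Take $G=F_{\hat X(s)}$ and $u=\sqrt{\log(2/\delta)/(2N)}$, and combine this with \eqref{eq:main} by the triangle inequality.
\end{proof}

\section{Example of a Field that Depends on the Sampling Locations}\label{sec:example}

This section is not needed for the proofs. It shows that \eqref{eq:pai} requires some assumption on the joint law of the field and the locations.

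Let $n$ be even, $s=1/2$ and $\lambda=3/2$. Let each interval equal $1/(2n)$ or $3/(2n)$ with equal probability. Let $E$ be the event that the first $n/2$ intervals are short and the next $n/2$ are long, and set $\alpha=\pP(E)=2^{-n}$. On $E$ we have $M=n$, $K=n/2$ and $S_K=1/4$.

Draw $U$ uniformly from $[0,\alpha]$ if $E$ occurs, and uniformly from $(\alpha,1]$ otherwise. Then $U$ is uniform on $[0,1]$. The field
\[
X(r,t)=U+\alpha\,(r-1/2)
\]
is bounded and $\alpha$-Lipschitz, and $X(1/2)=U$, so we may take $L=1$. If $U\le\alpha/4$, then $E$ occurs and $\hat X(1/2)=U-\alpha/4\le0$. Hence
\[
F_{\hat X(1/2)}(0)-F_{X(1/2)}(0)\ge\alpha/4 .
\]
For $\varepsilon=1$ and any fixed $C$, the right-hand side of \eqref{eq:pai} is $\mathcal{O}(\alpha/\sqrt n)$. So \eqref{eq:pai} fails for this field once $n$ is large.

\section{Conclusion}

Pai's $\mathcal{O}(1/\sqrt n)$ bound follows from two elementary steps. Given the number of readings, the selected location is a random subset sum, and its mean squared error has a bound that does not depend on that number. Integrating Chebyshev's inequality against the density of the field value turns this into a bound on the CDF error. The argument removes the parameter $\varepsilon$, makes the constant explicit, and reduces the dependence of the leading term on $\lambda$ from $\lambda$ to $\sqrt\lambda$.

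\end{document}
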